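# Differential Information under Dependence: Sharp Recovery Guarantees for Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Won et al. (2025) proved that Direct Preference Optimization (DPO) recovers a target policy when chosen and rejected responses are independent and their distributions satisfy an exact power law. They also singled out the log-ratio reward among Bradley–Terry rewards. We extend this theorem to every full-support distribution of pairs, in terms of its multiplicative distance $\delta$ from their model.

First, the power law survives. Up to a factor $e^{2\delta}$, its exponent changes by a relative amount of at most $\delta/\pi$, whatever the number of responses. Second, the worst-case error of DPO on targets with reward range $R$ is $\Theta\big((e^{\delta/2}-1)(1+R)\big)$, uniformly in $\delta$ and $R$. Finally, we identify the optimal objective without assuming a Bradley–Terry form. Consistency forces the log-ratio margin, and the exponential loss of half this margin has error at most $2\delta$. With $K\ge4$ responses, it is the only regular pairwise objective with this guarantee, up to response weights and additive constants. The minimax error over all estimators is exactly $2\delta(1-1/K)$.

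## 1 Introduction

DPO (Rafailov et al., 2023) trains a policy on pairs of chosen and rejected responses. Won et al. (2025) explain its reward through the Differential Information Distribution (DID), the normalized ratio of two policies. Their main theorem says that the log-ratio reward recovers the target when the DID of the data is a power of the DID from the reference to the target. Pan et al. (2025) and Pukdee et al. (2026) obtain the same density-ratio solution.

This solution is derived for independently sampled responses. Independence generally fails when pairs are filtered, when one response is an edit of the other, or when both are selected from one pool. For general data, the solution is known to be a KL projection (Pukdee et al., 2026). That description leaves two questions open. How far is the solution from the target, and can another objective do better? We answer both in terms of a *defect* $\delta$, which vanishes exactly in the model of Won et al.

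In Section 3, we prove a DID power law for arbitrary data (Theorem 3.1). It requires no bound on the rewards, the number of responses, or the connectivity of the comparisons. The proof shows that the stationarity equations of DPO control the phase difference of two Stieltjes transforms on the imaginary axis. A maximum principle turns this into a bound on the learned reward. We then determine the worst-case error of DPO up to universal constants (Theorem 3.3).

In Section 4, we compare DPO with all pairwise objectives. The log-ratio margin is necessary for consistency (Theorem 4.1), but many losses of this margin are consistent. Optimal stability under dependence selects the exponential loss among them (Theorem 4.2). No estimator improves on its guarantee by more than a factor $1-1/K$ (Theorem 4.3).

## 2 Preliminaries

Fix a prompt, a finite set $\mathcal Y$ of $K\ge2$ responses, a reference policy $\pi_{\rm ref}$, and $\beta>0$. All policies have full support. A dataset is a strictly positive distribution $P(x,y)$, where $x$ is the chosen response and $y$ is the rejected one. As in Won et al. (2025), we minimize population losses over all policies.

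**Log-ratio rewards and error.** We identify a policy $\pi$ with $s=\beta\log(\pi/\pi_{\rm ref})\in\mathbb R^{\mathcal Y}$, taken modulo constants. The letter $r$ denotes the reward of the target $\pi^*$. Write $\|f\|=\max f-\min f$. The *error* of $\pi$ is
$$d(\pi,\pi^*)=\|s-r\|=\beta\,\|\log(\pi/\pi^*)\|.$$
By Hoeffding's lemma, both KL divergences between $\pi$ and $\pi^*$ are at most $d^2/(8\beta^2)$.

**DPO objective.** Let $\sigma(t)=1/(1+e^{-t})$. The loss $-\mathbb E_P\log\sigma(s_x-s_y)$ is strictly convex and coercive modulo constants. We call its unique minimizer $\pi_{\rm DPO}$.

**Differential Information.** The DID from $\pi'$ to $\pi$ is the distribution $q_{\pi/\pi'}\propto\pi/\pi'$. Distributions $\pi_w,\pi_\ell$ satisfy the *power law* for $\pi^*$ if
$$q_{\pi_w/\pi_\ell}\propto q_{\pi^*/\pi_{\rm ref}}^{\,\beta}.\tag{1}$$
For $P=\pi_w\otimes\pi_\ell$, Won et al. (2025, Theorem 3.2 and Corollary 3.2.1) show that $\pi_{\rm DPO}=\pi^*$ exactly when (1) holds.

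**Definition 2.1 (Defect).** A dataset has *defect at most $\delta$* for $\pi^*$ if, for some $\pi_w,\pi_\ell$ satisfying (1),
$$P(x,y)\propto\pi_w(x)\,\pi_\ell(y)\,c(x,y),\qquad 1\le c\le e^\delta .\tag{2}$$
Equivalently, for some positive vector $m$,
$$P(x,y)\propto m_xm_y\,e^{(r_x-r_y)/2}\,c(x,y),\qquad 1\le c\le e^\delta.\tag{3}$$

Every dataset has finite defect for every target. The definition covers two natural situations:

- Pairs from the exact model are retained with arbitrary pair-dependent probabilities in $[e^{-\delta},1]$.
- The log-ratio of the marginals of $P$ is within $\delta_1$ of $r$ in $\|\cdot\|$, and the pointwise mutual information of the pair has range $\delta_2$. The defect is then at most $\delta_1+\delta_2$.

## 3 Stability of DPO's power law

We first bound the distortion of each reward difference. We then compute the resulting worst-case error.

### 3.1 How dependence changes the exponent

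Define
$$\kappa(\delta)=\frac2\pi\arctan\Big(\sinh\frac\delta2\Big).$$
This function satisfies $\kappa(\delta)\le\min\{\delta/\pi,\ 1-e^{-\delta/2}\}$.

**Theorem 3.1 (DID Power Law for Arbitrary Data).** *Let $P$ have defect at most $\delta$ for $\pi^*$, and let $s$ be the reward of $\pi_{\rm DPO}$. Then, for all $x,y\in\mathcal Y$,*
$$\big|(s_x-s_y)-(r_x-r_y)\big|\le2\delta+\kappa(\delta)\,|s_x-s_y|.\tag{4}$$
*Equivalently, whenever $Q=q_{\pi_{\rm DPO}/\pi_{\rm ref}}(x)/q_{\pi_{\rm DPO}/\pi_{\rm ref}}(y)\ge1$,*
$$e^{-2\delta}Q^{\beta(1-\kappa(\delta))}\le\frac{q_{\pi_w/\pi_\ell}(x)}{q_{\pi_w/\pi_\ell}(y)}\le e^{2\delta}Q^{\beta(1+\kappa(\delta))}.$$

(Proof in Appendix C.2.) Setting $\delta=0$ gives the recovery theorem and power law of Won et al. Since $\kappa<1$, the bound is informative for every finite defect. Its constants leave little room for improvement.

**Proposition 3.2 (Sharpness of the Constants).** *The term $2\delta$ in (4) cannot be decreased, even if $\kappa(\delta)$ is increased. Let $\kappa^*(\delta)$ be the infimum of the slopes for which (4) holds with some additive term independent of the instance. Then, with $G$ denoting Catalan's constant,*
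$$0.236<\frac{8G}{\pi^3}\le\liminf_{\delta\downarrow0}\frac{\kappa^*(\delta)}\delta\le\limsup_{\delta\downarrow0}\frac{\kappa^*(\delta)}\delta\le\frac1\pi<0.319 .$$

(Proof in Appendix C.3.)

### 3.2 Worst-case error of DPO

**Theorem 3.3 (Error of DPO).** *Let $\delta>0$ and $\Lambda=e^{\delta/2}-1$.*

*(a) For $R\ge0$, let $E(\delta,R)$ be the supremum of $d(\pi_{\rm DPO},\pi^*)$ over all finite response sets, targets with $\|r\|\le R$, and datasets with defect at most $\delta$. Then*
$$\frac{\Lambda(1+R)}{320}\le E(\delta,R)\le14\,\Lambda(1+R).$$

*(b) For fixed $K$ and unrestricted targets, the supremum is exactly $(K-1)\delta$.*

(Proof in Appendix C.4.) Thus a small change in the exponent accumulates over a large reward range. Dependence alone is enough to cause this.

**Corollary 3.4 (Weak Dependence Can Defeat DPO).** *For all $\delta,\beta>0$, there is a sequence of instances $(\mathcal Y,\pi_{\rm ref},\pi^*,P)$ such that:*

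- *the marginals of $P$ satisfy (1) exactly;*
- *the pointwise mutual information of $P$ has range at most $\delta$;*
- *the total variation distance between $\pi_{\rm DPO}$ and $\pi^*$ tends to $1$.*

(Proof in Appendix C.5.)

## 4 Optimal objective for learning Differential Information

We now ask whether this failure is due to the reward, the loss, or the data. A *pairwise objective* is $\mathbb E_P[\ell_{xy}(s)]$, where each $\ell_{xy}$ is a continuous real function of the entire policy. These functions may depend on $\pi_{\rm ref}$, $\beta$ and the responses, but not on $P$ or the target.

### 4.1 The log-ratio reward without Bradley–Terry

Call an objective *consistent* if every target minimizes it on every dataset with defect zero for that target.

**Theorem 4.1 (Consistent Objectives).** *A pairwise objective is consistent if and only if every $\ell_{xx}$ is constant and, for $x\ne y$, we have $\ell_{xy}(s)=\varphi_{xy}(s_x-s_y)$ for nonincreasing functions satisfying*
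$$e^t\varphi_{xy}(t)+\varphi_{yx}(-t)\le e^t\varphi_{xy}(t')+\varphi_{yx}(-t')\qquad\text{for all }t,t'.\tag{5}$$

(Proof in Appendix C.6.) Condition (5) is binary properness. The theorem says that a consistent objective can see the policy only through DPO's log-ratio margin.

### 4.2 The optimally stable loss

Call an objective *$C$-stable* if, for every target, every $\delta\ge0$ and every dataset with defect at most $\delta$, it has a minimizer and all minimizers have error at most $C\delta$. Call it *regular* if each $\ell_{xy}$ with $x\neq y$ is continuously differentiable with nowhere vanishing gradient. Convexity is not required. DPO is regular, and its best stability constant is $K-1$.

**Theorem 4.2 (Optimal Objective).** *The objective*
$$\mathbb E_P\exp\Big(-\frac{s_x-s_y}2\Big)=\mathbb E_P\left[\left(\frac{\pi(y)\,\pi_{\rm ref}(x)}{\pi(x)\,\pi_{\rm ref}(y)}\right)^{\beta/2}\right]\tag{6}$$
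*is $2$-stable. If $K\ge3$, no regular objective is $C$-stable with $C<2$. If $K\ge4$, a regular objective is $2$-stable if and only if*
$$\ell_{xy}(s)=w_xw_y\,e^{-(s_x-s_y)/2}+C_{xy}\tag{7}$$
*for some positive weights $w_x$ and constants $C_{xy}$.*

(Proof in Appendix C.7.) On the instances of Corollary 3.4, the minimizer of (6) stays within KL divergence $\delta^2/(2\beta^2)$ of the target. The failure of DPO there is therefore due to the logistic loss. Almost all of the remaining error $2\delta$ is unavoidable.

**Theorem 4.3 (Exact Minimax Error).** *Let $\hat\pi$ range over all maps from datasets to policies, allowing dependence on $\delta$. Then*
$$\inf_{\hat\pi}\ \sup_{(\pi^*,P):\ \text{defect}\,\le\,\delta}d\big(\hat\pi(P),\pi^*\big)=2\delta\Big(1-\frac1K\Big).$$

(Proof in Appendix C.8.) Objective (6) attains the large-$K$ limit without knowing $\delta$.

## 5 Conclusion

The DID power law extends to dependent data with a controlled change of exponent. The resulting error of DPO can grow linearly in the reward range and exponentially in the defect. Keeping the log-ratio reward and replacing the logistic loss by (6) removes both effects. Optimal stability characterizes this choice among regular pairwise objectives.

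## A Limitations

The results concern population optima over unrestricted policies. The exponential loss has unbounded gradients, so its smaller worst-case bias need not give smaller finite-sample error. The defect is a uniform measure and can be conservative. For example, a symmetric factor $c$ biases neither DPO nor (6). The uniqueness in Theorem 4.2 is among regular pairwise objectives, not among all estimators. Finally, the exact slope in Proposition 3.2 remains open.

## B Related work

**What DPO recovers.** Won et al. (2025) and Pan et al. (2025) treat independent pairs. Pukdee et al. (2026) characterize Bradley–Terry representability, describe the misspecified solution as a KL projection, and give estimation bounds that depend on bounded scores and connectivity. Chen et al. (2026) characterize the DPO optimum implicitly for general preferences and study how sampling affects it. Section 3 adds explicit pointwise bias bounds with matching lower bounds.

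**Other objectives.** Tang et al. (2024) already list the exponential loss as a preference objective. Kim et al. (2025) construct a Bregman family with the correct optimum, and Zhou et al. (2026) develop a general framework based on proper losses. The sufficiency of (5) is standard properness (Savage, 1971). Our necessity argument is in the spirit of Dawid et al. (2012), and Shirali et al. (2025) use a related reduction to single pairs. The factorization of the exponential loss is familiar from RankBoost (Freund et al., 2003), and minimizing it is matrix balancing (Osborne, 1960). What we add is its optimality and uniqueness under dependence.

**Perturbation models.** Bounded selection probabilities are a standard sensitivity model (Aronow and Lee, 2013). Theorem 3.3(b) parallels the dimension-dependent bounds for Markov chains of O'Cinneide (1993). The upper bound in Theorem 4.3 is an instance of Bohnenblust's (1938) radius–diameter inequality.

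## C Derivations and proofs

Throughout, $h=s-r$.

### C.1 Balance equations

Call a matrix $F$ *balanced* if $\sum_yF(x,y)=\sum_yF(y,x)$ for every $x$. Equivalently,
$$\sum_{x,y}F(x,y)(\psi_x-\psi_y)=0\qquad\text{for every }\psi\in\mathbb R^{\mathcal Y}.\tag{8}$$
Differentiating the DPO loss shows that $s$ minimizes it if and only if $F(x,y)=P(x,y)\sigma(s_y-s_x)$ is balanced. Under (3),
$$F(x,y)\propto m_xm_y\,c(x,y)\,g(s_x-s_y)\,e^{(h_y-h_x)/2},\qquad g(t)=\frac1{2\cosh(t/2)}.\tag{9}$$
This also lets us construct examples. If $m,c,s,h$ make (9) balanced, then $s$ is the DPO solution for the dataset (3) with $r=s-h$.

### C.2 Proof for the power law (Theorem 3.1)

Choose the representative $r=\log(\pi_w/\pi_\ell)$. Put
$$u_x=e^{s_x},\qquad a_x=\pi_w(x),\qquad b_x=\pi_\ell(x)u_x .$$
Then $b_x/a_x=e^{h_x}$, and the matrix $a_xb_y\,c(x,y)/(u_x+u_y)$ is balanced. Define
$$A(z)=\sum_x\frac{a_x}{z+u_x},\qquad B(z)=\sum_x\frac{b_x}{z+u_x},\qquad H(t)=\log\frac{B(e^t)}{A(e^t)}.$$

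**Step 1: the error is nearly a function of the learned reward.** Balance at $x$ gives
$$e^{h_x}=\frac{\sum_yb_y\,c(x,y)/(u_x+u_y)}{\sum_ya_y\,c(y,x)/(u_x+u_y)}.$$
Since $1\le c\le e^\delta$,
$$|h_x-H(s_x)|\le\delta.\tag{10}$$
It now suffices to prove $|H'|\le\kappa$.

**Step 2: the imaginary axis.** Fix $v>0$ and apply (8) with $\psi_x=1/(v^2+u_x^2)$. Because
$$\psi_x-\psi_y=(u_y-u_x)(u_y+u_x)\psi_x\psi_y,$$
the denominator $u_x+u_y$ cancels. We obtain
$$\sum_{x,y}c(x,y)\,a_xb_y\,u_y\,\psi_x\psi_y=\sum_{x,y}c(x,y)\,a_xb_y\,u_x\,\psi_x\psi_y .$$
For $j=0,1$, set $A_j=\sum_xa_xu_x^j\psi_x$ and $B_j=\sum_xb_xu_x^j\psi_x$. Bounding $c$ on both sides gives
$$e^{-\delta}\le\frac{A_0B_1}{A_1B_0}\le e^\delta.\tag{11}$$

We have $A(iv)=A_1-ivA_0$ and $B(iv)=B_1-ivB_0$. Their arguments are $-\arctan\xi$ and $-\arctan\xi'$, where $\xi=vA_0/A_1$ and $\xi'=vB_0/B_1$. By (11),
$$\frac{|\xi-\xi'|}{1+\xi\xi'}\le\frac{|\xi-\xi'|}{2\sqrt{\xi\xi'}}\le\sinh\frac\delta2 .$$
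The subtraction formula for the tangent therefore gives
$$|\arg B(iv)-\arg A(iv)|\le\kappa\pi/2.\tag{12}$$

**Step 3: the maximum principle.** Both $A$ and $B$ have positive real part on $\{\operatorname{Re}z\ge0\}$. Hence $M=\operatorname{Log}B-\operatorname{Log}A$ is holomorphic on a neighborhood of that set, and $\operatorname{Im}M$ is the principal argument of $B/A$. This argument vanishes on $[0,\infty)$. It tends to zero as $z\to\infty$, because $B/A\to\sum b_x/\sum a_x>0$.

Consider the two harmonic functions $\kappa\arg z\pm\operatorname{Im}M(z)$ on the open first quadrant. By (12) and the preceding paragraph, their lower limits are nonnegative at every boundary point, including $0$ and $\infty$. The maximum principle gives
$$|\operatorname{Im}M(e^{t+i\omega})|\le\kappa\omega\qquad(0<\omega<\pi/2).$$
Dividing by $\omega$ and letting $\omega\downarrow0$ yields $|H'(t)|\le\kappa$. Together with (10), this proves (4).

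For the stated bounds on $\kappa$, note that $\kappa'(\delta)=1/(\pi\cosh(\delta/2))\le1/\pi$. Also $1-\kappa=\frac4\pi\arctan(e^{-\delta/2})\ge e^{-\delta/2}$, by concavity of $\arctan$ on $[0,1]$. ∎

### C.3 Proof for the sharpness of the constants (Proposition 3.2)

**Additive term.** Take $K=3$, $r=(\delta,-\delta,0)$ and $m=(\varepsilon,\varepsilon,1)$. Let $c(3,1)=c(2,3)=e^\delta$, with all other entries equal to $1$.

In (3), the four off-diagonal pairs involving response $3$ each have weight $\varepsilon e^{\delta/2}$. The other off-diagonal pairs have weight $O(\varepsilon^2)$. After dropping the constant diagonal terms and rescaling, the convex DPO losses converge locally uniformly to a loss minimized only at constant $s$. Their minimizers therefore converge to a constant, modulo shifts. Thus $s_2-s_1\to0$ and $h_2-h_1\to2\delta$.

**Slope.** Fix $L>0$. On $\{1,\dots,n\}$, take $m=1$, $s_x=Lx$ and $c(x,y)=e^{\delta\mathbf 1\{x>y\}}$. Let $h$ minimize
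$$J_n(h)=\sum_{x\ne y}c(x,y)\,g(L(x-y))\,e^{(h_y-h_x)/2},$$
which is coercive modulo constants. Stationarity says that (9) is balanced, so this is a DPO instance with defect at most $\delta$.

By (4), $|h_{x+1}-h_x|\le2\delta+L$. Pass to a subsequence along which $(h_n-h_1)/(s_n-s_1)$ converges to some $\lambda$. For fixed $k$, telescoping gives
$$\sum_{x=1}^{n-k}(h_{x+k}-h_x)=k(h_n-h_1)+O(k^2),$$
so the average increment at distance $k$ tends to $kL\lambda$. Jensen's inequality and Fatou's lemma give
$$\liminf\frac{J_n(h)}n\ge\Phi(\lambda):=\sum_{k\ge1}g(kL)\big(e^{kL\lambda/2}+e^\delta e^{-kL\lambda/2}\big).$$
Comparison with $h'_x=\lambda'Lx$ gives $J_n(h)/n\le\Phi(\lambda')$ for every $\lambda'$. Hence $\lambda$ minimizes $\Phi$. Since $s_n-s_1\to\infty$, we also have $\kappa^*(\delta)\ge\lambda$.

The function $\Phi$ is finite exactly on $(-1,1)$, is strictly convex there, and diverges at both endpoints. Its minimizer solves
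$$\sum_kk\,g(kL)e^{kL\lambda/2}=e^\delta\sum_kk\,g(kL)e^{-kL\lambda/2}.$$
Implicit differentiation at $\delta=\lambda=0$ shows that
$$\lim_{\delta\downarrow0}\frac\lambda\delta=\frac{\sum_k(kL)\,g(kL)}{\sum_k(kL)^2g(kL)}.$$
As $L\downarrow0$, this ratio tends to $\int_0^\infty tg(t)\,dt\big/\int_0^\infty t^2g(t)\,dt=8G/\pi^3$. Here we used the classical integrals $\int_0^\infty t\operatorname{sech}t\,dt=2G$ and $\int_0^\infty t^2\operatorname{sech}t\,dt=\pi^3/8$. The upper bound follows from Theorem 3.1. ∎

### C.4 Proof for the error of DPO (Theorem 3.3)

**Upper bound in (a), $\delta\le5$.** By (4), $\|h\|\le2\delta+\kappa(\|h\|+R)$. Using $1-\kappa\ge e^{-\delta/2}$ and $\delta\le2\Lambda$,
$$\|h\|\le2\delta e^{\delta/2}+\Lambda R\le\Lambda(2\delta+4+R)\le14\Lambda(1+R).$$

**Upper bound in (a), $\delta>5$.** Keep the notation of C.2. Since $\pi_w$ and $\pi_\ell$ are probability vectors, $\min r\le0\le\max r$, so $|r_x|\le R$. Define
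$$W(t)=\sum_x\pi_w(x)\sigma(t-s_x),\qquad V(t)=\sum_x\pi_\ell(x)\sigma(s_x-t).$$
Put $p=W'/W$ and $q=-V'/V$, both of which lie in $(0,1)$.

We use the elementary inequalities $\sigma(2t)\ge\sigma(t)^2=\sigma(t)-\sigma'(t)$ and $1/(2\cosh t)\le2\sigma'(t)$. At $v=e^t$ they give
$$v^2A_0\ge W(1-p),\quad B_1\ge V(1-q),\quad vA_1\le2Wp,\quad vB_0\le2Vq .$$
By (11), $(1-p)(1-q)\le4e^\delta pq$. Thus $1-p-q\le\min\{1,4e^\delta pq\}$, and
$$1\le p+q+2e^{\delta/2}\sqrt{pq}.\tag{13}$$

We integrate (13) over $[\min s,\max s]$. Since $\log(W/V)=t-H(t)$, inequality (10) says that $\log(W/V)$ at $s_x$ is within $\delta$ of $r_x$. The integral of $p+q$ is therefore at most $R+2\delta$.

To integrate $\sqrt{pq}$, cover the line by three regions.

- Where $W\le e^{-R}/2$, we have $1-V\le e^RW\le1/2$ and $|V'|\le e^RW'$. Hence $\sqrt{pq}\le\sqrt{2e^R}\,W'/\sqrt W$, whose integral over this region is at most $2$.
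- Where $V\le e^{-R}/2$, the symmetric argument gives at most $2$.
- Elsewhere, both monotone functions lie in $(e^{-R}/2,1)$. The bound $\sqrt{pq}\le(p+q)/2$ gives at most $R+\log2$.

It follows that $\|s\|\le R+2\delta+2e^{\delta/2}(R+5)$. For $\delta>5$ we have $\delta\le e^{\delta/2}\le1.1\Lambda$, so
$$\|h\|\le\|s\|+R\le e^{\delta/2}(4R+12)\le14\Lambda(1+R).$$

**Upper bound in (b).** Suppose two consecutive sorted values of $h$ differ by more than $\delta$. Let $S$ be the set of responses above this gap. By (9), $F(x,y)<F(y,x)$ for all $x\in S$ and $y\notin S$. This contradicts (8) with $\psi=\mathbf 1_S$. Hence $\|h\|\le(K-1)\delta$.

**A chain of responses.** On $\{1,\dots,n\}$, take $m=1$, $s_x=Lx$ and $h_x=\eta x$, where $0<\eta<L$. When $c=1$, the net flow of (9) from $\{x\le j\}$ to $\{y>j\}$ is
$$T_j=\sum_{x\le j<y}2g(L(y-x))\sinh\frac{\eta(y-x)}2 .$$
Set $c(j+1,j)=1+e^{\eta/2}T_j/g(L)$ for $1\le j<n$, and leave all other entries equal to $1$. Each of these cuts now has zero net flow, so (9) is balanced. The DPO error is $(n-1)\eta$. At most $k$ pairs at distance $k$ cross a cut, so
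$$1\le c\le1+\frac{e^{\eta/2}}{g(L)}\sum_{k\ge1}2k\,g(kL)\sinh\frac{k\eta}2 .\tag{14}$$

**Lower bound in (b).** As $L\to\infty$, the right side of (14) tends to $e^\eta$. Every $\eta\in(0,\delta)$ is therefore achievable with defect at most $\delta$. Take $n=K$ and let $\eta\uparrow\delta$.

**Lower bound in (a).** Take $L=1$, $\tau=\Lambda/48$ and $\eta=\tau/(1+\tau)$. Bounding a unimodal sum by its integral plus its maximum gives $\sum_kk^2e^{-k\alpha}\le3\alpha^{-3}$ for $0<\alpha\le1$. Since $g(k)\le e^{-k/2}$, the sum in (14) is at most
$$\int_{(1-\eta)/2}^{(1+\eta)/2}\sum_kk^2e^{-k\alpha}\,d\alpha\le\frac{24\eta}{(1-\eta^2)^2}\le24\tau(1+\tau).$$
The prefactor in (14) is less than $4$. Hence $c\le1+96\tau(1+\tau)\le(1+\Lambda)^2=e^\delta$ for every $n$. There are three cases.

- If $R\ge1$, choose $n-1=\lfloor R(1+\tau)\rfloor$. Then $\|r\|\le R$, and the error is at least $\tau R/2\ge\Lambda(1+R)/192$.
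- If $R<1$ and $\delta>1$, use the preceding case with parameters $(\delta-1,1)$. The factor $e^{(r_x-r_y)/2}$ has logarithmic range at most $1$. Absorbing it into $c$ shows that the same dataset has defect at most $\delta$ for the target reward $0$. The error for that target is $\|s\|=n-1\ge e^{(\delta-1)/2}/96\ge\Lambda/160$.
- If $R<1$ and $\delta\le1$, take $K=2$, $r=0$ and $c(2,1)=e^\delta$, with all other entries equal to $1$. The error is $\delta\ge\Lambda$.

In each case the error is at least $\Lambda(1+R)/320$. ∎

### C.5 Proof for weak dependence (Corollary 3.4)

Use the chain with $L=1$ and defect at most $\delta/3$. Its parameter $\eta>0$ does not depend on $n$. Each marginal of $P$ differs from the corresponding factor in (2) by a multiplier of logarithmic range at most $\delta/3$. The pointwise mutual information therefore has range at most $\delta$. The log-ratio $r'$ of the marginals satisfies $\|r'-r\|\le2\delta/3$.

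Choose $\pi^*(x)\propto e^{-\eta x/(2\beta)}$ and $\pi_{\rm ref}\propto\pi^*e^{-r'/\beta}$. The marginals then satisfy (1), while
$$\pi_{\rm DPO}(x)\propto e^{\eta x/(2\beta)}\,e^{(r_x-r'_x)/\beta}.$$
As $n\to\infty$, the mass of $\{x\le n/2\}$ tends to $1$ under $\pi^*$ and to $0$ under $\pi_{\rm DPO}$. ∎

### C.6 Proof for consistent objectives (Theorem 4.1)

Consistency means that
$$\sum_{x,y}m_xm_y\,e^{(r_x-r_y)/2}\big(\ell_{xy}(s)-\ell_{xy}(r)\big)\ge0\tag{15}$$
for all $r,s$ and all $m>0$. By continuity, this extends to $m\ge0$. Taking $m=\mathbf 1_{\{x\}}$ shows that $\ell_{xx}$ is constant.

Next take $m=\mathbf 1_{\{x,y\}}$, and write $t=r_x-r_y$ and $t'=s_x-s_y$. Then
$$e^t\ell_{xy}(r)+\ell_{yx}(r)\le e^t\ell_{xy}(s)+\ell_{yx}(s).\tag{16}$$
Adding the same inequality with $r$ and $s$ exchanged gives
$$(e^t-e^{t'})\big(\ell_{xy}(r)-\ell_{xy}(s)\big)\le0.$$
Thus $\ell_{xy}(r)\le\ell_{xy}(s)$ whenever $t>t'$. By continuity this also holds when $t=t'$, and then symmetry gives equality. So $\ell_{xy}$ is a nonincreasing function of the margin, and (16) becomes (5).

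Conversely, (15) follows from (5) by grouping its terms into unordered pairs. ∎

### C.7 Proof for the optimal objective (Theorem 4.2)

**Stability.** The objective with losses (7) is strictly convex and coercive modulo constants. Its stationarity equations are
$$e^{h_x}=\frac{\sum_ym_yw_y\,c(x,y)\,e^{h_y/2}}{\sum_ym_yw_y\,c(y,x)\,e^{-h_y/2}}.$$
The right side is within a factor $e^{\pm\delta}$ of a number independent of $x$. Hence $\|h\|\le2\delta$.

**Linearization.** Let a regular objective be $C$-stable. Taking $\delta=0$ shows that it is consistent, so Theorem 4.1 applies. The functions $g_{xy}(t)=-e^{t/2}\varphi_{xy}'(t)$ are continuous and positive. The first-order condition in (5) gives $g_{xy}(t)=g_{yx}(-t)$.

Fix $r$, $m>0$, and an antisymmetric matrix $\gamma$ with entries in $[-1,1]$. Use the dataset (3) with $c=e^{\delta(1+\gamma)/2}$. Any minimizer satisfies, for every $x$,
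$$\sum_{y\ne x}m_y\,g_{xy}(s_x-s_y)\sinh\frac{\delta\gamma_{xy}+h_y-h_x}2=0 .$$
Normalize $\min h=0$. Stability gives $h/\delta\in[0,C]^{\mathcal Y}$. Letting $\delta\downarrow0$ along a subsequence produces $\nu\in[0,C]^{\mathcal Y}$ with
$$\sum_{y\ne x}m_y\,g_{xy}(r_x-r_y)\,(\gamma_{xy}+\nu_y-\nu_x)=0\qquad\text{for every }x.\tag{17}$$
By a second compactness argument, (17) has a solution in $[0,C]^{\mathcal Y}$ for every $m\ge0$ as well.

**The constant is at least two.** Choose distinct $x,x',z$. Take $m=\mathbf 1_{\{z\}}$, $\gamma_{xz}=1$ and $\gamma_{x'z}=-1$. Then (17) gives $\nu_x-\nu_{x'}=2$, so $C\ge2$.

**Uniqueness.** Suppose $C=2$, and choose distinct $x,x',z,z'$. Take $m=\mathbf 1_{\{z,z'\}}$ and
$$\gamma_{xz}=\gamma_{xz'}=1,\qquad\gamma_{x'z}=\gamma_{x'z'}=-1,\qquad\gamma_{zz'}=\pm1 .$$
Equation (17) at $z$ gives $\nu_z-\nu_{z'}=\pm1$. The equations at $x$ and $x'$ then give
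$$\nu_x-\nu_{x'}=2\pm(\theta_x-\theta_{x'}),\qquad\theta_j=\frac{g_{jz}(r_j-r_z)}{g_{jz}(r_j-r_z)+g_{jz'}(r_j-r_{z'})}.$$
Both signs are allowed, so $\theta_x=\theta_{x'}$. For all $r$, therefore,
$$\frac{g_{xz}(r_x-r_z)}{g_{xz'}(r_x-r_{z'})}=\frac{g_{x'z}(r_{x'}-r_z)}{g_{x'z'}(r_{x'}-r_{z'})}.\tag{18}$$

The right side does not involve $r_x$. Writing $f_{xy}=\log g_{xy}$, we get
$$f_{xz}(t+\alpha)-f_{xz}(t)=f_{xz'}(t'+\alpha)-f_{xz'}(t')\qquad\text{for all }t,t',\alpha.$$
By continuity, $f_{xz}$ is affine, with a slope $\lambda_x$ that does not depend on $z$. The identity $f_{xz}(t)=f_{zx}(-t)$ gives $\lambda_x=-\lambda_z$ for all $x\ne z$. Applying this around a triangle shows that every slope is zero.

Thus the $g_{xy}$ are symmetric positive constants. By (18), the positive number $w_x$ defined by $w_x^2=2g_{xy}g_{xz}/g_{yz}$ does not depend on the choice of distinct $y,z\ne x$. Multiplying the expressions for $w_x^2$ and $w_y^2$ gives $w_xw_y=2g_{xy}$. Integrating $\varphi'_{xy}(t)=-g_{xy}e^{-t/2}$ yields (7). ∎

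### C.8 Proof for the minimax error (Theorem 4.3)

**Upper bound.** Fix $P$, and consider all rewards $r$ for which it has defect at most $\delta$. Each satisfies
$$\Big|r_x-r_y-\log\frac{P(x,y)}{P(y,x)}\Big|\le\delta,$$
so any two are at distance at most $2\delta$. The centroid of any $K$ of them is within $2\delta(1-1/K)$ of each of those $K$.

Rewards modulo constants form a normed space of dimension $K-1$. Helly's theorem says that compact convex sets in this space have a common point if every $K$ of them do. Apply it to the closed balls of radius $2\delta(1-1/K)$ around these rewards, and output a common point.

**Lower bound.** On $\{1,\dots,K\}$, let
$$P(x,y)\propto e^{\delta\mathbf 1\{x>y\}},\qquad r^{(k)}_x=2\delta\,\mathbf 1\{x\ge k\}\quad(1\le k\le K).$$
The quantity $\delta\mathbf 1\{x>y\}-(r_x^{(k)}-r_y^{(k)})/2$ always lies in $\{0,\delta\}$. By (3), this single dataset has defect at most $\delta$ for all $K$ targets.

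Suppose an estimate $s$ has error at most $\varepsilon$ for each of them. Target $1$ gives $s_K-s_1\le\varepsilon$. Each target $k\ge2$ gives $2\delta-(s_k-s_{k-1})\le\varepsilon$. Summing these $K$ inequalities yields $2\delta(K-1)\le K\varepsilon$. ∎
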